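# Short Proofs for the Facets and the Convex Hull of Uncapacitated Lot Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Barany, Van Roy and Wolsey that, for positive demands, the $(l,S)$ inequalities with $l<T$, $1\in S$ and $S\ne\{1,\dots,l\}$ define distinct facets of the single-item uncapacitated lot-sizing polytope. A change of origin reduces the proof to two production plans per period. We also give an independent short proof that, for nonnegative demands, the $(l,S)$ inequalities, the variable bounds and the total demand equation describe this polytope completely. It rests on the concavity of optimal cost as a function of cumulative demand.

(INVENTORY/PRODUCTION—LOT SIZING; FACETS; CONVEX HULL)

This note simplifies the polyhedral theory of the single-item uncapacitated lot-sizing problem

$$\min\{cx+fy:(x,y)\in X\},$$

where $X\subset \mathbb R^{2T}$ is defined by

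$$\sum_{i=1}^{t}x_i\ge d_{1t}\quad(t<T),\qquad \sum_{i=1}^{T}x_i=d_{1T},$$

$$0\le x_t\le d_{tT}\,y_t,\qquad y_t\in\{0,1\}\qquad(t=1,\dots,T).$$

Here $x_t$, $y_t$ and $d_t\ge0$ are the production, set-up and demand of period $t$, and $d_{it}=d_i+\dots+d_t$. We call the points of $X$ *plans*. Stocks are affine functions of $x$, so everything below also holds for the formulation with stock variables.

Barany, Van Roy and Wolsey (1984a) introduced the $(l,S)$ inequalities for $X$. Their main theorem (Theorem 3 there) says that, for positive demands, almost all of these define distinct facets. The proof first computes the dimension of $X$. It then applies that result to two shorter horizons, combines the two families of points, adds further points by cases, and counts. Liu and Küçükyavuz (2016, Proposition 3.3) treat a probabilistic generalization by listing affinely independent points. The plans we use are of the same kind as in these two papers, but our coordinates let us deal with one period at a time.

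The 1984a paper also states that the inequalities give the convex hull of $X$. This is proved in Barany, Van Roy and Wolsey (1984b), and again, by a dual algorithm, in van Hoesel, Wagelmans and Kolen (1991). The shortest proof known to us uses a technique of Lovász (1979); see Pochet and Wolsey (1995). It normalizes the objective, distinguishes cases according to the signs of its coefficients, and uses exchange arguments to find an inequality that is tight at every optimal plan. Our proof replaces this analysis by one chain of inequalities.

In §1 we recall the inequalities and their validity. In §2 we prove the facet theorem, and in §3 the convex hull theorem. The last two sections are independent of each other, and neither uses any earlier result on lot sizing without proof.

## 1. The Valid Inequalities

Put $D_0=0$ and $D_t=d_{1t}$. For $1\le l\le T$ and $S\subseteq L=\{1,\dots,l\}$, the *$(l,S)$ inequality* is

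$$\sum_{i\in S}x_i+\sum_{i\in L\setminus S}d_{il}\,y_i\ \ge\ D_l. \tag{1}$$

As in the separation algorithm of Barany et al. (1984a), the inequalities with a given $l$ are together equivalent to

$$\sum_{i=1}^{l}\min(x_i,\ d_{il}\,y_i)\ \ge\ D_l. \tag{2}$$

We include the argument for validity, which is essentially theirs.

**PROPOSITION 1.** *Every plan satisfies every $(l,S)$ inequality.*

**PROOF.** If $x_i\le d_{il}y_i$ for all $i\le l$, the left side of (2) is $x_1+\dots+x_l\ge D_l$. Otherwise let $k$ be the first period with $x_k>d_{kl}y_k$. Then $y_k=1$, and the left side is at least $x_1+\dots+x_{k-1}+d_{kl}\ge D_l$. Q.E.D.

## 2. Facets of the Lot-Sizing Polytope

We take as origin the plan that produces everything in period 1. This plan does not satisfy the inequality with equality, so it is enough to show that the plans that do span the space linearly.

**THEOREM 2.** *Suppose that $d_t>0$ for all $t$. If $l<T$, $1\in S$ and $L\setminus S\ne\emptyset$, the $(l,S)$ inequality defines a facet of $\operatorname{conv}(X)$. Different such pairs $(l,S)$ define different facets.*

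**PROOF.** Every plan has $y_1=1$ and $x_1=D_T-\sum_{j\ge2}x_j$, so we may use $(x_j,y_j)_{j=2}^T\in\mathbb R^{2T-2}$ as coordinates. The origin is then a plan, and with $R=L\setminus S$ inequality (1) reads

$$\sum_{j\in R}(x_j-d_{jl}\,y_j)+\sum_{j>l}x_j\ \le\ d_{l+1,T}. \tag{3}$$

Let $u_j(a)$ be the vector with $(x_j,y_j)=(a,1)$ and all other coordinates zero. Two such vectors with different values of $a$ span the coordinate plane $E_j$ of period $j$. Fix $k\in R$, put $q=u_{l+1}(d_{l+1,T})$, and consider $q$ together with the following vectors.

| Period | First vector | Second vector |
|---|---|---|
| $j\in S\setminus\{1\}$ | $q+u_j(d_{jl})$ | $q+u_j(0)$ |
| $j\in R$ | $q+u_j(d_{jl})$ | $u_j(d_{jT})$ |
| $j>l$ | $u_k(d_{kT})+u_j(0)$ | $u_k(d_{kT}-d_j)+u_j(d_j)$ |

Each is a plan: every period shown is set up and produces only demands of that period or later, no demand is produced twice, and period 1 produces the rest. By substitution, each satisfies (3) with equality.

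Let $W$ be their linear span. Since $q\in W$, the first two rows give $E_j\subseteq W$ for $2\le j\le l$. In particular $E_k\subseteq W$, so the last row gives $E_j\subseteq W$ for $j>l$. Hence $2T-2$ linearly independent plans satisfy (3) with equality, while the origin does not. Thus $\operatorname{conv}(X)$ is full-dimensional in these coordinates, and the valid inequality (3) defines a facet.

A facet of a full-dimensional polytope determines its inequality up to a positive factor. In (3), the $y$ variables that occur identify $R$, and the $x$ variables that occur outside $R$ identify $l$. So the facets are distinct. Q.E.D.

## 3. The Convex Hull of Solutions

We now allow zero demands. Let $P$ be the set of $(x,y)$ that satisfy $x\ge0$, $0\le y\le1$, $\sum_i x_i=D_T$ and all $(l,S)$ inequalities.

The idea is that (2) measures the gain of the function $\min(u,D_l)$ over the lots in $(x,y)$, and that optimal cost, being concave in cumulative demand $u$, is a combination of these functions.

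**THEOREM 3.** *If $d_t\ge0$ for all $t$, then $P=\operatorname{conv}(X)$.*

**PROOF.** Proposition 1 gives $\operatorname{conv}(X)\subseteq P$. Fix $(x,y)\in P$ and $c,f\in\mathbb R^T$. As $\operatorname{conv}(X)$ is compact, it suffices to find a plan that costs at most $cx+fy$. We may assume $f\ge0$: replace each negative $f_i$ by $0$, and set up period $i$ in the plan obtained. Restoring $f_i$ lowers the cost of that plan by $|f_i|$, and lowers $cx+fy$ by only $|f_i|y_i$.

Define $V$ on $[0,D_T]$ by $V(0)=0$, by the recursion

$$V(D_t)=\min_{1\le i\le t}\{V(D_{i-1})+f_i+c_i\,d_{it}\}\qquad\text{for each } t \text{ with } d_t>0, \tag{4}$$

and by linear interpolation. Unrolling (4) shows that $V(D_T)$ is the cost of a plan. Moreover,

$$V(D_{i-1}+a)\ \le\ V(D_{i-1})+f_i+c_i\,a\qquad(0\le a\le d_{iT}). \tag{5}$$

Indeed, this holds at $a=0$ because $f_i\ge0$, at the later interpolation points by (4), and in between by linearity.

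If $i$ attains the minimum in (4), the line in (5) lies above $V$ on $[D_{i-1},D_T]$ and touches it at $D_t>D_{i-1}$. So the slope of $V$ cannot increase at any interpolation point, and we can write

$$V(u)=\sum_{l=1}^T\lambda_l\min(u,D_l),\qquad \lambda_1,\dots,\lambda_{T-1}\ge0. \tag{6}$$

Here $\lambda_T$ is the last slope, and the other $\lambda_l$ are the drops in slope, each counted once if several $D_l$ coincide.

Since $\sum_i x_i=D_T$, inequality (2) for $l=T$ is an equality and forces $x_i\le d_{iT}y_i$ for all $i$. Write $x_i=a_iy_i$ with $0\le a_i\le d_{iT}$. As $u$ goes from $D_{i-1}$ to $D_{i-1}+a_i$, the function $\min(u,D_l)$ gains $\min(a_i,d_{il})$ if $i\le l$, and nothing otherwise. Using (5), (6) and (2) in turn,

$$
\begin{aligned}
cx+fy=\sum_i y_i(f_i+c_ia_i)
&\ \ge\ \sum_i y_i\,\bigl[V(D_{i-1}+a_i)-V(D_{i-1})\bigr]\\
&\ =\ \sum_l\lambda_l\sum_{i\le l}\min(x_i,\ d_{il}\,y_i)\\
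&\ \ge\ \sum_l\lambda_lD_l\ =\ V(D_T).
\end{aligned}
$$

The sign of $\lambda_T$ does not matter, because (2) is an equality for $l=T$. Q.E.D.

The ingredients of this proof are classical. Recursion (4) is that of Wagner and Whitin (1958). For positive demands, the nonincreasing slopes of $V$ correspond to the greedy dual solution of the plant location formulation of Krarup and Bilde (1977); Wagelmans, van Hoesel and Kolen (1992) relate that dual to the recursion. Expansion (6) is the standard device of majorization theory (Hardy, Littlewood and Pólya 1934). The closest earlier proof is that of van Hoesel et al. (1991), which also obtains completeness from a dual solution. The simplification here is to work with the $T$ inequalities (2), whose multipliers can be read directly from $V$.

## 4. Conclusions

Both theorems are due to Barany, Van Roy and Wolsey, and only the proofs are our contribution. For positive demands, one table of plans with at most three set-ups each gives the facets and the dimension together, with no auxiliary problems on shorter horizons. For nonnegative demands, the single inequality (5) gives both the concavity of $V$ and the bound on $cx+fy$. The convex hull theorem then follows without an extended formulation, a dimension count or an exchange argument.

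## References

BARANY, I., T. J. VAN ROY AND L. A. WOLSEY, "Strong Formulations for Multi-Item Capacitated Lot Sizing," *Management Sci.*, 30, 10 (1984a), 1255–1261.

BARANY, I., T. J. VAN ROY AND L. A. WOLSEY, "Uncapacitated Lot-Sizing: The Convex Hull of Solutions," *Math. Programming Stud.*, 22 (1984b), 32–43.

HARDY, G. H., J. E. LITTLEWOOD AND G. PÓLYA, *Inequalities*, Cambridge University Press, Cambridge, 1934.

KRARUP, J. AND O. BILDE, "Plant Location, Set Covering and Economic Lot Size: An $O(mn)$ Algorithm for Structured Problems," in *Numerische Methoden bei Optimierungsaufgaben, Band 3*, Birkhäuser, Basel, 1977.

LIU, X. AND S. KÜÇÜKYAVUZ, "A Polyhedral Study of the Static Probabilistic Lot-Sizing Problem," arXiv:1603.08231, 2016.

LOVÁSZ, L., "Graph Theory and Integer Programming," *Ann. Discrete Math.*, 4 (1979), 141–158.

POCHET, Y. AND L. A. WOLSEY, "Algorithms and Reformulations for Lot Sizing Problems," in *Combinatorial Optimization*, DIMACS Series, Vol. 20, American Mathematical Society, Providence, 1995.

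VAN HOESEL, S., A. WAGELMANS AND A. KOLEN, "A Dual Algorithm for the Economic Lot-Sizing Problem," *European J. Oper. Res.*, 52, 3 (1991), 315–325.

WAGELMANS, A., S. VAN HOESEL AND A. KOLEN, "Economic Lot Sizing: An $O(n\log n)$ Algorithm That Runs in Linear Time in the Wagner-Whitin Case," *Oper. Res.*, 40 (1992), S145–S156.

WAGNER, H. M. AND T. M. WHITIN, "Dynamic Version of the Economic Lot Size Model," *Management Sci.*, 5, 1 (1958), 89–96.
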